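# Causal Discovery from Steady States with Hidden Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many dynamical systems can be measured only once per individual, and only in some of their coordinates. The data are then independent draws from a margin of a stationary law. We show that such data determine direct causal relations in nonlinear diffusion networks with linear decay and bounded interactions. Feedback, unknown time scales and any number of hidden variables are allowed, and no interventions are needed. We construct a coefficient that depends only on the joint law of two variables. It vanishes whenever there is no direct edge, whatever confounders or mediators link the pair. It detects every edge that restricts the range of the target's mechanism, and it recovers each additive interaction function up to an offset and the unit of time. At bounded in-degree, the graph on $p$ observed variables can be learned from $O(\log p)$ samples in nearly quadratic time. For edge strength $\theta$, the minimax sample size is $\exp(\theta^{-\Theta(1)})\log p$. For fully observed tanh networks, we obtain the optimal parametric rate.

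## 1 Introduction

Stationary diffusions describe causal systems whose variables act on each other continuously and in feedback loops (Varando and Hansen, 2020; Lorch et al., 2024). They are used when trajectories are unavailable. In single-cell biology, for instance, measuring a cell destroys it, so each cell contributes one *snapshot* of an underlying regulatory process.

Snapshots carry no temporal order, and different dynamics can share a stationary law (Weinreb et al., 2018). Conditional independence is of little help, since the stationary law is generally not Markov with respect to the causal graph (Boege et al., 2025). Recent nonparametric results therefore take the graph as given, and Schwank and Drton (2026b) ask whether this knowledge can be relaxed. Work on hidden variables has concentrated on linear drifts. This leaves a basic problem open: *can the graph of a nonlinear stationary diffusion be learned from observational snapshots when an unknown part of the system is hidden?*

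We give a positive answer for networks in which each variable decays linearly and receives a bounded input from its parents. Our tool is a coefficient that reweights the snapshots so that

- the candidate effect $X_j$ is very large, and
- the candidate cause $X_l$ is very close to a chosen value $y$.

Theorem 1 shows that the remaining spread of $X_l$ around $y$ measures the direct effect of $X_l$ on $X_j$. Confounding, mediation and reverse causation cannot imitate this signal. The error bound does not depend on the size of the network.

The statistical results follow from this bound. Theorem 2 gives a pairwise algorithm that needs $\exp(C\theta^{-30})\log p$ snapshots to find all edges of strength $\theta$. Theorem 3 shows that $\exp(c\theta^{-2})\log p$ snapshots are necessary. Theorem 4 removes the exponential dependence on the accuracy for fully observed tanh networks. Our constants are large, and we do not claim that these algorithms are practical.

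### 1.1 Existing literature and notation

For linear drifts, Dettling et al. (2023) characterize identifiability given the graph, Améndola et al. (2025) study equivalence of acyclic graphs, and Dettling et al. (2024) analyze support recovery under an irrepresentability condition. Recke and Hansen (2026) obtain generic identifiability from non-Gaussian noise, and Salehkaleybar (2026) uses interventions. Latent variables in linear models with a given graph are treated by van Seeventer and Salehkaleybar (2026) and Garcez Vicente and Salehkaleybar (2026).

For nonlinear drifts, the closest work is Schwank and Drton (2026a). They identify a general drift when all variables are observed and both an acyclic graph and the diffusivity are known. Their sequel on feedback cycles also assumes a known graph. Zweig et al. (2025) identify two-layer drifts from interventions in a small-noise limit. Our drift class does not contain theirs. Within our class, however, graph recovery needs none of this side information and comes with finite-sample bounds. Logarithmic sample bounds are well known for equilibrium models such as Ising models (Bresler, 2015). For non-equilibrium spin systems, Dettmer et al. (2016) infer asymmetric couplings from snapshots using higher-order correlations.

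Several ideas used below have earlier sources. Gnecco et al. (2021) showed that extreme values can reveal causal order despite confounding, and Bodik et al. (2024) developed a time series version. Both rely on heavy tails, whereas our noise is Gaussian. Moment conditions derived from a generator go back to Hansen and Scheinkman (1995). The relation between a potential and the squared logarithmic slope of a ground state is classical (Carmona and Simon, 1981; Agmon, 1982). Our contribution is to extract such a relation from a bivariate margin of an unknown, irreversible network.

Section 2 defines the model and the coefficient. Section 3 states the identification result, Section 4 treats estimation, and Section 5 treats fully observed tanh networks. All proofs are in the supplement.

We write $[d]=\{1,\dots,d\}$ and $x_I=(x_i)_{i\in I}$. The Euclidean norm is $|\cdot|$, and $\mathrm{KL}$ denotes relative entropy. The letter $C$ and the constants in $O(\cdot)$ may change between occurrences. They depend only on the parameters $k,b,R$ introduced below, and never on $d$.

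## 2 From stationary diffusions via tilting to a pairwise coefficient

### 2.1 Diffusion networks

**Definition 1 (Diffusion network).** A diffusion network on $[d]$ is a system

$$
dX_i=\{-a_iX_i+g_i(X)\}\,dt+\sqrt{2D_i}\,dB_i,\qquad g_i(x)=u_i(x_i)+m_i(x_{\mathrm{pa}(i)}),\tag{1}
$$

driven by independent Brownian motions. Here $u_i$ is the self-regulation of node $i$, and $m_i$ is its mechanism. The set $\mathrm{pa}(i)\subseteq[d]\setminus\{i\}$ consists of the coordinates on which $m_i$ depends. We write $l\to j$ if $l\in\mathrm{pa}(j)$.

**Assumptions.** For $k,b\ge1$, the class $\mathcal N(k,b)$ contains the networks, of any finite size, that satisfy the following at every node $i$.

- **(A1)** We have $|\mathrm{pa}(i)|\le k$ and $a_i,D_i\in[1/b,b]$. The functions $u_i,m_i$ are $b$-Lipschitz and bounded in absolute value by $b$.
- **(A2)** The limits $u_i(\pm\infty)$ exist, and $|u_i(\pm r)-u_i(\pm\infty)|\le b/r$ for all $r\ge1$. For all $r\ge1$, the maximum and minimum of $m_i$ on $\{|z|_\infty\le r\}$ are within $b/r$ of $\sup m_i$ and $\inf m_i$, respectively.

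For suitable $b$, the second part of (A2) holds whenever $m_i$ attains its extrema. It also holds for sums and products of the usual sigmoids of single coordinates. The interactions need not be weak, so the network may be multistable or oscillatory.

Under (A1), the system has a unique stationary law $\mu$. We observe independent draws of $p$ coordinates of $X\sim\mu$. The other coordinates are hidden, and their number is unknown.

Some structure of this kind is necessary. Let $J$ be the rotation of $\mathbb R^2$ by a right angle, and take $D_1=D_2=1$. Every drift $-x+cJx$ has stationary law $N(0,I)$, so boundedness cannot simply be dropped. The same holds for $-x+\chi(|x|^2)Jx$ with $\chi$ smooth and compactly supported. Hence the separation of self-regulation in (1) cannot simply be dropped either.

### 2.2 Strength of an edge

We regard $m_j$ as a function on $\mathbb R^d$, and measure how much of its range is lost when $x_l$ is held fixed.

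**Definition 2 (Visible edge).** For $l\ne j$, let

$$
\Delta^+_{l\to j}(y)=\sup m_j-\sup_{x:\,x_l=y}m_j(x),\qquad
\Delta^-_{l\to j}(y)=\inf_{x:\,x_l=y}m_j(x)-\inf m_j .
$$

The *strength* of $l\to j$ on $[-R,R]$, where $R\ge1$, is the largest value of these two functions on that interval. The edge is *visible* if its strength is positive for some $R$.

If $x_l$ enters additively, meaning that

$$
m_j(x)=f(x_l)+\widetilde m(x_{\mathrm{pa}(j)\setminus\{l\}}),\tag{2}
$$

then $\Delta^+_{l\to j}=\sup f-f$. Thus **every additive edge is visible**.

All edges into $j$ are also visible if $m_j$ is a strictly monotone function of a sum of bounded univariate terms. The same is true if $m_j$ is a product of non-negative univariate factors (an AND gate), or one minus such a product (an OR gate). The two edges of $m_j=\tanh(x_1+x_2)$ are not visible.

### 2.3 The snapshot coefficient

**Definition 3 (Snapshot coefficient).** For $l\ne j$, $y\in\mathbb R$ and $L>0$, put

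$$
\xi^\pm=\pm X_j-\tfrac12(X_l-y)^2,\qquad
S^\pm_L(y)=\frac{\mathbb E\big[\{L(X_l-y)^2-1\}\,e^{L\xi^\pm}\big]}{\mathbb E\big[e^{L\xi^\pm}\big]} .
$$

For an integer $\Lambda\ge3$, the snapshot coefficient at level $\Lambda$ is

$$
\Gamma^{\pm,\Lambda}_{l\to j}(y)=\frac1{\Lambda^2}\sum_{i=1}^{\Lambda^2}S^\pm_{\Lambda+i/\Lambda}(y).\tag{3}
$$

The coefficient is a functional of the law of $(X_l,X_j)$ alone. It involves no adjustment set and no model parameter.

## 3 Robustness of the coefficient to hidden variables

The following theorem is our main result.

**Theorem 1.** *Consider a network in $\mathcal N(k,b)$, distinct nodes $l,j$, and $|y|\le R$. The following hold for both signs and all integers $\Lambda\ge3$.*

*(i) If $l\notin\mathrm{pa}(j)$, then $|\Gamma^{\pm,\Lambda}_{l\to j}(y)|\le C\Lambda^{-1/15}$.*

*(ii) For every mechanism $m_j$,*

$$
\Gamma^{\pm,\Lambda}_{l\to j}(y)\ge \Delta^\pm_{l\to j}(y)/D_l-C\Lambda^{-1/15}.
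$$

*(iii) If (2) holds, then*

$$
\big|\Gamma^{\pm,\Lambda}_{l\to j}(y)-\Delta^\pm_{l\to j}(y)/D_l\big|\le C\Lambda^{-1/15}.
$$

The proof is in Supplement S.2. Letting $\Lambda\to\infty$ gives a criterion that does not involve $k$, $b$ or $d$.

**Corollary 1.** *Suppose that the network lies in some $\mathcal N(k,b)$, and that the edge $l\to j$ is either absent or visible. Then*

$$
l\to j\iff \limsup_{\Lambda\to\infty}\Gamma^{\pm,\Lambda}_{l\to j}(y)>0\quad\text{for some }y\text{ and some sign}.
$$

*Under (2), the bivariate law also determines the interaction function through*

$$
\frac{\sup f-f(y)}{D_l}=\lim_{\Lambda\to\infty}\Gamma^{+,\Lambda}_{l\to j}(y).
$$

In an additive network, the bivariate margins therefore determine the subgraph induced on the observed nodes, with no faithfulness or genericity condition. In particular, they distinguish $l\to j$ from $l\to h\to j$ when $h$ is hidden.

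The two ambiguities left in $f$ are unavoidable. A constant can be moved between $f$ and $\widetilde m$. A change of time unit multiplies $f$ and $D_l$ by the same factor and preserves $\mu$.

The following intuition may help, although the proof does not rely on it. Weighting by $e^{LX_j}$ penalizes the recent path of the parents at a rate of about $L(\sup m_j-m_j)$. The parents are thus held near a maximizer of $m_j$. A parent that must end at $y$ leaves this region about $L^{-1/2}$ time units before the snapshot. This is too short for bounded drifts to transmit the movement to any other node. Under (2), the weighted log-density of $X_l$ then has squared slope about $L\{\sup f-f(y)\}/D_l$, and $S_L^+$ measures this squared slope divided by $L$. A node that is not a parent pays no such penalty.

## 4 Estimation and causal discovery

### 4.1 A pairwise algorithm

Split the sample into $q$ blocks of equal size, discarding any remainder. On each block, evaluate (3) with sample means in place of expectations. Let $\widehat\Gamma^\pm_{l\to j}(y)$ be the median of the $q$ results.

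> **Algorithm 1: Causal discovery from snapshots**
>
> **Input:** $n$ snapshots of $p$ nodes, bounds $k,b,R$, and $\theta,\delta\in(0,1/2]$.
>
> 1. Choose a grid $\mathcal Y\subset[-R,R]$ of $O(1/\theta)$ points that meets every subinterval of length $\theta/(2b)$.
> 2. Set $\Lambda=\lceil C_1\theta^{-15}\rceil$, with $C_1=C_1(k,b,R)$ sufficiently large, and $q=\lceil8\log(2p^2|\mathcal Y|/\delta)\rceil$.
> 3. For each ordered pair of observed nodes, report $l\to j$ if $\widehat\Gamma^\pm_{l\to j}(y)>\theta/(4b)$ for some $y\in\mathcal Y$ and some sign.

**Theorem 2.** *Consider a network in $\mathcal N(k,b)$ with $p\ge2$ observed nodes and any number of hidden nodes. Suppose that*

$$
n\ge\exp(C\theta^{-30})\log(p/\delta).
$$

*Then, with probability at least $1-\delta$, all of the following hold.*

- *Every edge reported by Algorithm 1 is a direct edge of the network.*
- *Every edge between observed nodes with strength at least $\theta$ on $[-R,R]$ is reported.*
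- *For every observed pair satisfying (2) and every $y\in\mathcal Y$, the estimate $\widehat\Gamma^+_{l\to j}(y)$ is within $\theta/(8b)$ of $\{\sup f-f(y)\}/D_l$.*

*The algorithm uses $O(p^2n\theta^{-31})$ arithmetic operations and evaluations of the exponential function.*

The proof is in Supplement S.3. The exponent of $p$ in the running time does not depend on the in-degree, because no search over parent sets is made.

### 4.2 Hardness of detecting weak edges

The coefficient relies on rare observations, which explains the exponential sample size. The next result shows that no method avoids an exponential cost.

**Theorem 3.** *Let $p\ge8$ and $0<\theta\le1/2$. Consider the fully observed additive networks in $\mathcal N(1,1)$ on $p$ nodes whose edges all have strength at least $\theta$ on $[-1,1]$. Any estimator that recovers the graph with probability at least $2/3$ for every such network needs*

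$$
n\ge\frac1{12}\exp\Big(\frac1{8\theta^2}\Big)\log\lfloor p/2\rfloor .
$$

The proof is in Supplement S.4. For fixed $k,b,R$ and small $\theta$, Theorems 2 and 3 place the minimax sample size between $\exp(c\theta^{-2})\log p$ and $\exp(C\theta^{-30})\log p$.

## 5 Multivariate extension: estimating a full recurrent network

When all nodes are observed and the activation is known, a fixed amount of tilting suffices. Consider the noisy recurrent network with

$$
g_j(x)=\langle\omega_j,\Phi(x)\rangle,\qquad \Phi(x)=(1,\tanh x_1,\dots,\tanh x_d),\tag{4}
$$

where $\omega_j=(\omega_{j0},\dots,\omega_{jd})$. Call row $j$ *admissible* if $|\omega_j|_1\le b$ and at most $k$ of the entries $\omega_{jl}$ with $l\notin\{0,j\}$ are non-zero. No symmetry of the couplings is assumed.

**Theorem 4.** *Suppose that (4) holds with admissible rows, that all nodes are observed, and that the parameters $a_i,D_i\in[1/b,b]$ are known. Let $\varepsilon,\delta\in(0,1/3]$. From $n\ge C\varepsilon^{-2}\log(d/\delta)$ snapshots, one can compute in time $d^{O(k)}\mathrm{poly}(n)$ an estimate satisfying*

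$$
\max_j|\widehat\omega_j-\omega_j|_1\le\varepsilon
$$

*with probability at least $1-\delta$. For $d\ge8$, $a_i=D_i=1$ and $\delta=1/3$, every estimator with this guarantee needs $n\ge(54\varepsilon^2)^{-1}\log\lfloor d/2\rfloor$.*

The algorithm and the proof are in Supplement S.5.

## 6 Conclusion

In diffusion networks with linear decay and bounded interactions, the stationary law of two variables reveals whether a visible direct edge joins them, however much of the network is hidden. This solves the graph recovery problem for all additive networks satisfying (A1) and (A2), and for many non-additive ones. At fixed edge strength, the number of snapshots has the optimal order $\log p$.

Several questions remain. We have not determined the power of $1/\theta$ in the exponent, which lies between $2$ and $30$. Our coefficient may miss edges that are not visible, and we do not know whether these are identifiable in the presence of hidden variables. Correlated driving noise and measurement error are also outside our results.

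---

# Supplement: Proofs

Section S.1 collects two standard estimates. Section S.2 proves Theorem 1, and Sections S.3–S.5 prove the statistical results.

## S.1 Auxiliary results

**Lemma S.1 (Following a path).** *Let $Y$ have at most $3k$ coordinates and satisfy $dY_i=(-a_iY_i+\beta_i)\,ds+\sqrt{2D_i}\,dB_i$ on $[t_0,t_0+t]$, where $\beta_i$ is adapted and $|\beta_i|\le2b$. Let $\gamma$ be an $\mathcal F_{t_0}$-measurable Lipschitz path with $\gamma(t_0)=Y(t_0)$. Then, for $0<\eta\le1$,*

$$
P\Big(\sup_s|Y(s)-\gamma(s)|\le\eta\,\Big|\,\mathcal F_{t_0}\Big)\ge\exp\Big\{-C\Big(1+\frac t{\eta^2}+\int_{t_0}^{t_0+t}(|\gamma|^2+|\dot\gamma|^2)\,ds\Big)\Big\}.
$$

*Proof.* Condition on $\mathcal F_{t_0}$, and call the event $G$. Put $\vartheta_i=(-a_iY_i+\beta_i-\dot\gamma_i)/\sqrt{2D_i}$ until $|Y-\gamma|$ first reaches $\eta$, and $\vartheta_i=0$ afterwards. Then

$$
\int|\vartheta|^2\le A:=C\Big(t+\int(|\gamma|^2+|\dot\gamma|^2)\Big).
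$$

Let $\widehat P$ have density $\rho=\exp(-\int\vartheta\cdot dB-\frac12\int|\vartheta|^2)$. By Girsanov's theorem, under $\widehat P$ the coordinates of $Y-\gamma$ agree, until the stopping time, with independent Brownian motions of variance rates $2D_i$. The Brownian small-ball bound gives $\widehat P(G)\ge\exp\{-C(1+t/\eta^2)\}$. Finally, $\widehat P(G)^2\le P(G)\,\mathbb E\rho^2\le P(G)e^A$ by the Cauchy–Schwarz inequality. ∎

We will repeatedly use the Donsker–Varadhan inequality

$$
\mathbb E_\nu F\le\mathrm{KL}(\nu\|\rho)+\log\mathbb E_\rho e^F.\tag{S.1}
$$

**Lemma S.2.** *Suppose that, under $\rho$, the variable $N$ is a centered Gaussian with variance at most $\sigma^2$, or a Brownian integral with quadratic variation at most $\sigma^2$. Then $\mathbb E_\nu N^2\le4\sigma^2\{1+\mathrm{KL}(\nu\|\rho)\}$.*

*Proof.* In both cases, $\mathbb E_\rho e^{\lambda N}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. Averaging over $\lambda\sim N(0,1/(2\sigma^2))$ gives $\mathbb E_\rho e^{N^2/(4\sigma^2)}\le\sqrt2$. Now apply (S.1). ∎

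## S.2 Proof of Theorem 1

*Idea of the proof.* We express the tilt as a penalty on past trajectories and bound its entropy (Lemma S.3). Stationarity then identifies the coefficient with the tilted mean of $\sup m_j-m_j$ (Lemma S.4). The main step shows that, under (2), the parents other than $l$ contribute almost nothing to this mean (Lemma S.5).

The class $\mathcal N(k,b)$ is invariant under $x_j\mapsto-x_j$, so it suffices to treat the sign $+$. By moving a constant from $u_j$ to $m_j$, we assume that $u_j(+\infty)=0$. This at most doubles their bounds and does not change $\Delta^+_{l\to j}$.

### S.2.1 The tilted path measure

For later use in Theorem 4, we allow several coordinates to be localized. Fix $O\subseteq[d]\setminus\{j\}$ with $|O|\le2k$, a point $y\in[-R,R]^O$, and $L\ge3$. Theorem 1 uses $O=\{l\}$. Write

$$
U=\mathrm{pa}(j)\setminus O,\qquad I=O\cup U,\qquad a=a_j,\qquad v=D_j/a,
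$$

$$
M=\sup m_j,\qquad V=M-m_j\ge0,\qquad \kappa(s)=Le^{as},\qquad H=L^{3/4}.
$$

Let $P$ be the law of the stationary solution $(X(s))_{s\le0}$, with natural filtration $(\mathcal F_s)$. The snapshot is $X(0)$. Variation of constants gives

$$
X_i(t)=Z_i(t)+\int_{-\infty}^te^{-a_i(t-s)}g_i(X(s))\,ds,\qquad
Z_i(t)=\sqrt{2D_i}\int_{-\infty}^te^{-a_i(t-s)}dB_i(s).\tag{S.2}
$$

In particular, $|X_i-Z_i|\le C$. Define

$$
\xi=X_j(0)-\tfrac12|X_O(0)-y|^2,\qquad \Psi(L)=\log\mathbb E e^{L\xi},\qquad dQ=e^{L\xi-\Psi(L)}dP.
$$

We compare $Q$ with two reference measures.

**The shifted measure.** Let $dP_1=\exp\{LZ_j(0)-vL^2/2\}\,dP$. By Girsanov's theorem, this gives $B_j$ the drift $\sqrt{2D_j}\,\kappa(s)$ and leaves the other Brownian motions unchanged. Thus $Z_j(s)\sim N(v\kappa(s),v)$ under $P_1$. Put

$$
\mathcal C=\int_{-\infty}^0\kappa(s)V(X(s))\,ds+\frac L2|X_O(0)-y|^2\ge0,\qquad
\mathcal E=\int_{-\infty}^0\kappa(s)u_j(X_j(s))\,ds.
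$$

By (S.2), $L\xi=LZ_j(0)+LM/a+\mathcal E-\mathcal C$. With $\mathcal Z=\mathbb E_{P_1}e^{\mathcal E-\mathcal C}$, we obtain

$$
dQ=\mathcal Z^{-1}e^{\mathcal E-\mathcal C}dP_1,\qquad \Psi(L)=\frac{vL^2}2+\frac{LM}a+\log\mathcal Z.\tag{S.3}
$$

**The decoupled measure.** For $i\in I$, let $\vartheta_i(s)=g_i(X(s))\mathbf 1\{s\ge-1\}/\sqrt{2D_i}$ and $d\widetilde B_i=dB_i+\vartheta_i\,ds$. Define $dP_2=e^{-N}dP_1$, where

$$
N=\int_{-1}^0\vartheta\cdot dB_I+\frac12\int_{-1}^0|\vartheta|^2ds
=\int_{-1}^0\vartheta\cdot d\widetilde B_I-\frac12\int_{-1}^0|\vartheta|^2ds.\tag{S.4}
$$

Under $P_2$, the $\widetilde B_i$ are independent Brownian motions, and

$$
dX_i=-a_iX_i\,ds+\sqrt{2D_i}\,d\widetilde B_i\qquad\text{for } i\in I,\ s\in[-1,0].\tag{S.5}
$$

The law of $B_j$ is the same as under $P_1$.

Let $\rho\in\{P_1,P_2\}$. Under $\rho$, each of the variables $X_i(s)$, $i\in I$, and $X_j(s)-v\kappa(s)$ is within $C$ of a centered Gaussian of variance at most $C$. If $\mathrm{KL}(\nu\|\rho)\le K$, Lemma S.2 therefore gives

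$$
\mathbb E_\nu|X_I(s)|^2+\mathbb E_\nu\{X_j(s)-v\kappa(s)\}^2\le C(1+K)\qquad\text{for all }s\le0.\tag{S.6}
$$

By (A1) and (A2), $\max(x,0)\,|u_j(x)|\le C$. Since $v\kappa\le\max(X_j,0)+|X_j-v\kappa|$, it follows that

$$
\kappa(s)|u_j(X_j(s))|\le C\min\{\kappa(s),\,1+|X_j(s)-v\kappa(s)|\}.\tag{S.7}
$$

Use the first bound for $s\le-(\log L)/a$ and the second for the remaining $s$. Together with (S.6), this yields

$$
\mathbb E_\nu|\mathcal E|\le C\sqrt{1+K}\,\log L.\tag{S.8}
$$

**Lemma S.3 (Localization).** *We have $\mathbb E_{P_2}e^{-\mathcal C}\ge e^{-CH}$ and*

$$
|\log\mathcal Z|+\mathrm{KL}(Q\|P_1)+\mathbb E_Q\mathcal C\le CH.
$$

*Consequently, $\mathbb E_Q|X_O(0)-y|^2\le CL^{-1/4}$ and $\mathbb E_Q\{X_j(0)-vL\}^2\le CH$.*

*Proof.* **Claim.** For each $\rho\in\{P_1,P_2\}$, there is an event $G$ with $\rho(G)\ge e^{-CH}$ on which $\mathcal C\le CH$.

Let $\eta=L^{-1/4}$ and $T=1+(\log L)/a$. By (A2), there is $z\in\mathbb R^I$ with $|z|_\infty\le1/\eta$ and $V(z)\le b\eta$. With $\rho$-probability at least $1/2$, we have $|X_I(-T-1)|\le C$. On this event, define a path $\gamma$ as follows. It moves linearly from $X_I(-T-1)$ to $z$ during $[-T-1,-T]$, stays at $z$ until time $-\eta$, and then moves linearly to $(y,z_U)$ at time $0$. We have

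$$
\frac{T+1}{\eta^2}+\int(|\gamma|^2+|\dot\gamma|^2)\le C(T\eta^{-2}+\eta^{-3})\le CH.
$$

Let $G$ be the event that the initial bound holds and $X_I$ stays within $\eta$ of $\gamma$. Lemma S.1 gives $\rho(G)\ge e^{-CH}$. On $G$, the intervals $(-\infty,-T]$, $[-T,-\eta]$ and $[-\eta,0]$ contribute at most $C$, $CL\eta$ and $CL\eta$ to $\mathcal C$. The terminal term is at most $L\eta^2$. This proves the claim, and with it the first assertion.

Apply (S.1) with $F=\mathcal E-\mathcal C$ and $\nu=P_1(\cdot\mid G)$. As $\mathrm{KL}(\nu\|P_1)\le CH$, inequality (S.8) gives $\log\mathcal Z\ge-CH$.

Now let $K=\mathrm{KL}(Q\|P_1)$, which is finite because $\mathcal E$ is bounded. By (S.3) and (S.8),

$$
K+\mathbb E_Q\mathcal C+\log\mathcal Z=\mathbb E_Q\mathcal E\le C\sqrt{1+K}\log L\le K/2+CH.
$$

Since $K\ge0$, $\mathcal C\ge0$ and $\log\mathcal Z\ge-CH$, all three terms on the left are $O(H)$. The last two assertions follow from the definition of $\mathcal C$ and from (S.6). ∎

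### S.2.2 The stationarity identity

For the rest of Section S.2, take $O=\{l\}$. Write $\operatorname{avg}$ for the average over the values of $L$ in (3), and recall that $Q$ depends on $L$.

**Lemma S.4.** $D_l\,\Gamma^{+,\Lambda}_{l\to j}(y)=\operatorname{avg}\mathbb E_QV(X(0))+O(\Lambda^{-1/8})$.

*Proof.* Let $\mathcal A$ be the generator of (1), and let $w(x)=\exp\{Lx_j-L(x_l-y)^2/2\}$. By (S.2), the functions $w$, $\nabla w$ and $\mathcal Aw$ are square integrable under $\mu$. Itô's formula and stationarity give $\mathbb E\,\mathcal Aw(X)=0$. Direct differentiation shows that

$$
\frac{\mathcal Aw}{Lw}=D_jL-ax_j+u_j+M-V+D_l\{L(x_l-y)^2-1\}-(g_l-a_lx_l)(x_l-y).
$$

The right side therefore has mean zero under $Q$ at time $0$. By Lemma S.3, its last term has mean $O(L^{-1/8})$. By (S.7), the term $u_j$ has mean $O(\sqrt H/L)$. Moreover, $\Psi'(L)=\mathbb E_Q\xi=\mathbb E_QX_j(0)+O(L^{-1/4})$. Hence

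$$
D_lS_L^+(y)=\mathbb E_QV(X(0))+\{a\Psi'(L)-D_jL-M\}+O(L^{-1/8}).\tag{S.9}
$$

Since $\Psi$ is convex,

$$
\frac{\Psi(2\Lambda)-\Psi(\Lambda)}\Lambda\le\operatorname{avg}\Psi'(L)\le\frac{\Psi(2\Lambda+1/\Lambda)-\Psi(\Lambda+1/\Lambda)}\Lambda .
$$

By (S.3) and Lemma S.3, both bounds equal $3v\Lambda/2+M/a+O(\Lambda^{-1/4})$. Also, $\operatorname{avg}L=3\Lambda/2+1/(2\Lambda)$ and $av=D_j$. The term in braces in (S.9) thus has average $O(\Lambda^{-1/4})$. ∎

### S.2.3 The other parents stay near their maximum

**Lemma S.5.** *Suppose that (2) holds, possibly with $f=0$, and let $\widetilde V=\sup\widetilde m-\widetilde m$. Then*

$$
\mathbb E_Q\widetilde V(X_U(0))\le CL^{-1/15}.
$$

*Proof.* Here $V(x)=\sup f-f(x_l)+\widetilde V(x_U)$, and $\widetilde V$ is non-negative, bounded and $b$-Lipschitz. For $t\in[0,1]$, remove the most recent part of the penalty on $X_U$ by setting

$$
\mathcal C_t=\mathcal C-\int_{-t}^0\kappa(s)\widetilde V(X_U(s))\,ds,\qquad
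\mathcal Z_t=\mathbb E_{P_2}e^{-\mathcal C_t},\qquad d\nu_t=\mathcal Z_t^{-1}e^{-\mathcal C_t}dP_2 .
$$

Since $0\le\mathcal C_t\le\mathcal C$, Lemma S.3 gives

$$
e^{-CH}\le\mathcal Z_0\le\mathcal Z_t\le1,\qquad \mathrm{KL}(\nu_t\|P_2)\le-\log\mathcal Z_t\le CH.\tag{S.10}
$$

By (S.5), $\mathcal C_t$ is determined by $\mathcal F_{-t}$ and the increments of $\widetilde B_l$ on $[-t,0]$. Under $P_2$, the increments of $\widetilde B_U$ on $[-t,0]$ are independent of these. We conclude:

$(\ast)$ Under $\nu_t$, the increments of $\widetilde B_U$ on $[-t,0]$ form a Brownian motion independent of $X_U(-t)$.

**Step 1: the final part of the penalty is small.** Put

$$
F(t)=\log(\mathcal Z_t/\mathcal Z_0),\qquad \bar\kappa(t)=\int_{-t}^0\kappa(s)\,ds,\qquad \varphi(t)=\mathbb E_{\nu_t}\widetilde V(X_U(-t)).
$$

Then $Lt/C\le\bar\kappa(t)\le Lt$ and $0<\bar\kappa'\le L$. Differentiating $\mathcal Z_t$ gives $F'=\bar\kappa'\varphi$. We also have

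$$
e^{-F(t)}=\mathbb E_{\nu_t}\exp\Big\{-\int_{-t}^0\kappa(s)\widetilde V(X_U(s))\,ds\Big\}.
$$

Condition on $X_U(-t)=x$. By $(\ast)$, we can apply Lemma S.1 with the constant path $x$ and $\eta=L^{-1/4}$. The conditional expectation of the last exponential is therefore at least

$$
\exp\big[-\bar\kappa(t)\{\widetilde V(x)+b\eta\}-C(1+t\eta^{-2}+t|x|^2)\big].
$$

By (S.6) and (S.10), $\mathbb E_{\nu_t}|X_U(-t)|^2\le CH$. Jensen's inequality now gives

$$
F(t)\le\bar\kappa(t)\varphi(t)+C(1+tH).
$$

It follows that

$$
\Big(\frac F{\bar\kappa}\Big)'=\frac{\bar\kappa'\,(\bar\kappa\varphi-F)}{\bar\kappa^2}\ge-\frac{C(1+tH)}{Lt^2}.
$$

Set $\tau=L^{-8/15}$ and integrate from $\tau$ to $1$. Since $F(1)\le CH$ by (S.10), we obtain

$$
\frac{F(\tau)}{\bar\kappa(\tau)}\le\frac C{L\tau}+\frac{CH\log L}L,
\qquad\text{so}\qquad F(\tau)\le C(1+\tau H\log L)\le CL^{2/5}.\tag{S.11}
$$

**Step 2: decoupling costs little entropy.** We have $dQ/d\nu_0=e^{\mathcal E+N}/\mathbb E_{\nu_0}e^{\mathcal E+N}$. By Jensen's inequality,

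$$
\mathrm{KL}(Q\|\nu_0)\le\mathbb E_Q(\mathcal E+N)-\mathbb E_{\nu_0}(\mathcal E+N).
$$

Both $\mathrm{KL}(Q\|P_1)$ and $\mathrm{KL}(\nu_0\|P_2)$ are at most $CH$. By (S.8), both expectations of $|\mathcal E|$ are at most $C\sqrt H\log L$. Since $\vartheta$ is bounded, Lemma S.2 bounds both expectations of $|N|$ by $C\sqrt H$. Here we use the first expression in (S.4) for $Q$ and the second for $\nu_0$. Thus

$$
\mathrm{KL}(Q\|\nu_0)\le CL^{3/8}\log L\le CL^{2/5}.\tag{S.12}
$$

**Step 3: passing to time zero.** The definition of $\nu_t$, together with (S.11) and (S.12), gives

$$
\mathrm{KL}(Q\|\nu_\tau)+\mathbb E_Q\int_{-\tau}^0\kappa(s)\widetilde V(X_U(s))\,ds=\mathrm{KL}(Q\|\nu_0)+F(\tau)\le CL^{2/5}.
$$

Both terms on the left are non-negative. The bound on the second term yields a deterministic $s\in[-\tau,0]$ such that

$$
\mathbb E_Q\widetilde V(X_U(s))\le \frac{CL^{2/5}}{L\tau}=CL^{-1/15}.
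$$

The bound on the first term, combined with $(\ast)$ and Lemma S.2, yields

$$
\mathbb E_Q|\widetilde B_U(0)-\widetilde B_U(s)|\le C\sqrt{\tau L^{2/5}}=CL^{-1/15}.
$$

By (S.6) and Lemma S.3, the drift in (S.5) contributes at most $C\tau\sqrt H\le CL^{-1/15}$ to $\mathbb E_Q|X_U(0)-X_U(s)|$. Hence $\mathbb E_Q|X_U(0)-X_U(s)|\le CL^{-1/15}$. The Lipschitz property of $\widetilde V$ completes the proof. ∎

**Proof of Theorem 1.** Since $m_j$ is $b$-Lipschitz, $V(x)\ge\Delta^+_{l\to j}(y)-b|x_l-y|$. Part (ii) follows from Lemmas S.3 and S.4.

Under (2), Lemmas S.3 and S.5 give

$$
\mathbb E_QV(X(0))=\sup f-f(y)+O(L^{-1/15}).
$$

Lemma S.4 then proves part (iii). Part (i) is the case $f=0$, $\widetilde m=m_j$. ∎

## S.3 Proof of Theorem 2

Fix $l,j,y$ and, by symmetry, the sign $+$. For $t\ge0$, we have $|t-1|e^{-t/2}\le1$. The variables averaged in the numerator and denominator of $S_L^+$ are thus bounded in absolute value by $e^{LX_j}$. By (S.2), their second moments are at most $e^{C\Lambda^2}$. By (S.3) and Lemma S.3, the denominator satisfies $e^{\Psi(L)}\ge e^{-C\Lambda}$, and $|S_L^+|\le C\Lambda$.

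Consider a block of size at least $e^{C_2\Lambda^2}$, with $C_2$ sufficiently large. Apply Chebyshev's inequality and a union bound to its $2\Lambda^2$ sample means. With probability at least $3/4$, each is within $\Lambda^{-3}e^{\Psi(L)}$ of its expectation. On this event, the block estimate is within $C\Lambda^{-2}$ of (3).

By Hoeffding's inequality, the median has this accuracy with probability at least $1-e^{-q/8}$. The choice of $q$ makes this hold simultaneously for all pairs, signs and grid points with probability at least $1-\delta$. The stated sample size provides blocks of the required size.

Put $\varepsilon=\theta/(8b)$. Choose $C_1$ so that the sampling error and the error in Theorem 1 sum to at most $\varepsilon$.

- For a non-edge, every estimate is at most $\varepsilon$ by Theorem 1(i).
- The functions $\Delta^\pm_{l\to j}$ are $b$-Lipschitz. For an edge of strength at least $\theta$, one of them is at least $\theta/2$ at some grid point. By Theorem 1(ii), the estimate there is at least $\theta/(2b)-\varepsilon=3\varepsilon$.

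The threshold $2\varepsilon$ separates these cases. Theorem 1(iii) gives the third assertion. The operation count is $O(p^2n|\mathcal Y|\Lambda^2)=O(p^2n\theta^{-31})$. ∎

## S.4 Proof of Theorem 3

We use the following inequality (Lehec, 2013, Proposition 1). If $B$ is a Brownian motion and $\vartheta$ is adapted, then the law of $B+\int\vartheta\,ds$ has relative entropy at most $\frac12\mathbb E\int|\vartheta|^2ds$ with respect to Wiener measure.

**Lemma S.6.** *Let $A=I-cJ$ with $c\in\mathbb R$, and let $h$ be Lipschitz. If $X$ is a square integrable stationary solution of $dX=\{-AX+h(X)\}dt+\sqrt2\,dB$ in $\mathbb R^2$, then*

$$
\mathrm{KL}\big(\operatorname{Law}X(0)\,\|\,N(0,I)\big)\le\mathbb E|h(X(0))|^2.
$$

*Proof.* The matrix $e^{sA}$ is $e^s$ times a rotation. Define

$$
G=\int_{-\infty}^{-1}e^{sA}h(X(s))\,ds,\qquad
\vartheta(s)=\frac{h(X(s))+e^{-sA}G}{\sqrt2}\,\mathbf 1\{s\ge-1\}.
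$$

The process $\vartheta$ is adapted, and variation of constants gives

$$
X(0)=\sqrt2\int_{-\infty}^0e^{sA}\{dB(s)+\vartheta(s)\,ds\}.
$$

With $\vartheta=0$, this integral has law $N(0,I)$. Minkowski's inequality gives $\mathbb E|G|^2\le e^{-2}\mathbb E|h(X(0))|^2$, and hence $\mathbb E|\vartheta(s)|^2\le2\mathbb E|h(X(0))|^2$. Apply the cited inequality on $[-1,0]$, conditionally on $\mathcal F_{-1}$. The chain rule for relative entropy and data processing give the claim. ∎

**Proof of Theorem 3.** Let $r=\lfloor p/2\rfloor\ge4$, and let $\psi$ clip each coordinate to $[-1/\theta,1/\theta]$. We define $r$ networks, all with unit decay rates and diffusivities. In network $i$, the pair $(2i-1,2i)$ has drift

$$
-x+\theta^2J\psi(x),
$$

and every other node is an independent Ornstein–Uhlenbeck process.

The two interaction functions are odd, $\theta^2$-Lipschitz, and have supremum $\theta$. Both edges therefore have strength at least $\theta$, as witnessed by $y=0$. Assumption (A2) holds because $\theta-\theta^2t\le1/(4t)$ for all $t>0$. Thus these networks belong to the stated class, and their graphs are distinct.

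Apply Lemma S.6 with $c=\theta^2$ and $h(x)=\theta^2J\{\psi(x)-x\}$. By (S.2), each coordinate is within $1$ of a standard normal variable $Z$. For $t\ge0$, we have $\mathbb E(|Z|-t)_+^2\le e^{-t^2/2}$. Taking $t=1/\theta-1\ge1/(2\theta)$, the stationary law $\mu_i$ of network $i$ satisfies

$$
\mathrm{KL}(\mu_i\|N(0,I_p))\le2e^{-1/(8\theta^2)}.
$$

By Fano's inequality, identifying $i$ with probability at least $2/3$ requires

$$
n\max_i\mathrm{KL}(\mu_i\|N(0,I_p))\ge\tfrac23\log r-\log2\ge\tfrac16\log r.\tag{S.13}
$$

The last two displays prove the theorem. ∎

## S.5 Proof of Theorem 4

The networks in the theorem belong to $\mathcal N(k,b)$. Consider all indices $\iota=(j,\sigma,O,y)$ with $\sigma\in\{-1,1\}$, $O\subseteq[d]\setminus\{j\}$, $|O|\le2k$ and $y\in\{-1,1\}^O$. Let $\mathbb E_\iota$ denote expectation under $\mu$ reweighted by

$$
w_\iota(x)=\exp\{L\sigma x_j-L|x_O-y|^2/2\}.
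$$

**Linear equations.** As in Lemma S.4, $\mathbb E\,\mathcal Aw_\iota(X)=0$. This identity reads

$$
\langle\alpha_\iota,\omega_j\rangle-\sum_{l\in O}\langle\beta_{\iota,l},\omega_l\rangle+\gamma_\iota=0,\tag{S.14}
$$

where $\alpha_\iota=\sigma\mathbb E_\iota\Phi(X)$, $\beta_{\iota,l}=\mathbb E_\iota[(X_l-y_l)\Phi(X)]$, and

$$
\gamma_\iota=\mathbb E_\iota\Big[D_jL-\sigma a_jX_j+\sum_{l\in O}\big\{D_lL(X_l-y_l)^2-D_l+a_lX_l(X_l-y_l)\big\}\Big].
$$

Let $\zeta=1/(16k)$. Apply Lemma S.3, after reflecting $x_j$ if $\sigma=-1$. We can then fix $L=L(k,b)$ so that, for every $\iota$,

- $|\beta_{\iota,l}|_\infty\le\zeta$ for all $l\in O$, and
- the entries of $\sigma\alpha_\iota$ at positions $0$, $j$ and $l\in O$ are within $\zeta$ of $1$, $\sigma$ and $\tanh y_l$, respectively.

There are $d^{O(k)}$ coefficients in (S.14). Each is a ratio of means of variables with variance at most $C$, and each denominator is at least $1/C$. For $0<\varepsilon'\le1$, the median construction of Section S.3 estimates all of them to accuracy $\varepsilon'$, with probability at least $1-\delta$, from $C\varepsilon'^{-2}\log(d/\delta)$ samples. We work on this event. For any admissible rows, the estimated and exact left sides of (S.14) then differ by at most $C\varepsilon'$.

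**Algorithm.** Start with all rows equal to zero. In each round, replace every row $j$ by an admissible row that minimizes the largest absolute estimated residual of (S.14) over the indices $(j,\sigma,O,y)$. In this minimization, the other rows keep their values from the previous round. Each update requires one linear program per possible support.

**Contraction.** Let $e$ be the largest $\ell_1$ error of a row before a round. The true row $\omega_j$ has estimated residuals at most $2k\zeta e+C\varepsilon'$, so the minimizer does too. The error $h$ of the new row therefore satisfies

$$
|\langle\alpha_\iota,h\rangle|\le4k\zeta e+C\varepsilon'\qquad\text{for all }\iota=(j,\sigma,O,y).
$$

Take $O$ to be the support of $h$ outside $\{0,j\}$, which has at most $2k$ elements. Choose $\sigma$ and $y$ so that $h_0$, $\sigma h_j$ and all $y_lh_l$ have a common sign. Then

$$
|\langle\alpha_\iota,h\rangle|\ge(\tanh1-\zeta)|h|_1\ge\tfrac12|h|_1 .
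$$

Hence $|h|_1\le e/2+C\varepsilon'$. With $\varepsilon'$ a sufficiently small constant multiple of $\varepsilon$, the error is at most $\varepsilon$ after $O(\log(1/\varepsilon))$ rounds.

**Lower bound.** For $i\le\lfloor d/2\rfloor$, let network $i$ have the single non-zero parameter $\omega_{2i,2i-1}=3\varepsilon$. An estimate with row errors at most $\varepsilon$ identifies $i$. Lemma S.6 with $c=0$ gives $\mathrm{KL}(\mu_i\|N(0,I_d))\le9\varepsilon^2$, and (S.13) completes the proof. ∎
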